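# Decentralized Online Convex Optimization in Networks of Unbounded Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

In networked online convex optimization, agents on a graph minimize a sum of node costs, temporal interaction costs and spatial interaction costs. Each agent sees $k$ steps ahead and $r$ hops away. Lin, Gan, Qu, Kanoria and Wierman (2022) proved a competitive ratio that tends to 1 exponentially in $k$ and $r$, provided that degrees are bounded and neighborhoods grow slowly enough. We remove both conditions. Our algorithm, Localized Wave Propagation (LWP), has competitive ratio $1+O(q_T^{2k})+O(r\,q_S^{r})$ on every graph, where $q_T,q_S<1$ and the graph enters only through its arboricity. The guarantee is therefore uniform over all trees and all planar graphs, where the earlier algorithm has unbounded ratio. Both decay factors are optimal for every value of the arboricity. We also determine the optimal spatial decay rate for the covers of any connected graph with a cycle. It is the value of an explicit concave program, and the lower bound holds on each individual graph of large girth.

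## 1 Introduction

Formation control, power dispatch and multiproduct pricing all require many agents to act repeatedly, on local information, toward a shared objective. Lin et al. (2022) modeled such tasks as networked online convex optimization and proposed Localized Predictive Control (LPC). Their main theorem (Theorem 3.4) states that, for a large enough prediction horizon $k$ and communication radius $r$, LPC has competitive ratio

$$1+O\big(h(r)^2\rho_S^r\big)+O\big(C_3(r)^2\rho_T^k\big).\tag{1}$$

Here $\rho_T,\rho_S<1$, $h(r)$ is the largest number of agents at distance exactly $r$ from one agent, and $C_3(r)=\sum_{j\le r}h(j)\rho_S^j$. This bound leaves three issues open.

*First,* $\rho_S$ tends to 1 as the maximum degree $\Delta$ grows. A single hub, such as a flagship product with thousands of accessories, spoils the guarantee for an otherwise sparse network.

*Second,* even at bounded degree, $h(r)^2\rho_S^r$ need not tend to zero when neighborhoods grow exponentially.

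*Third,* the accompanying lower bound uses one family of graphs and leaves constant factors in the exponents. It does not say how much communication a given network needs.

We therefore ask: *Which property of a network determines how far its agents must see in order to be nearly optimal?*

**Contributions.** We show that the answer is the density of the network. Let $\mu$ be the strong convexity of the node costs, and let $\ell_T,\ell_S$ be the smoothness constants of the temporal and spatial costs. Let $\alpha$ be the largest ratio of edges to vertices in a subgraph, and put $q(x)=\frac{\sqrt{1+x}-1}{\sqrt{1+x}+1}$. On every graph, and for all $k,r\ge1$, LWP has competitive ratio

$$1+O\big(q(2\ell_T/\mu)^{2k}\big)+O\big(r\,q(\alpha\ell_S/\mu)^{r}\big).\tag{2}$$

The constants depend only on $\ell_T/\mu$ and $\alpha\ell_S/\mu$. The density $\alpha$ is at most the arboricity. It is below 1 for trees and below 3 for planar graphs, whatever their degrees. We need no growth condition and no smoothness of the node costs. At bounded degree, the same theorem removes $h(r)$ and $C_3(r)$ from (1) and at least squares both decay factors.

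The decay factors in (2) are optimal for each bound on the arboricity. We then refine this statement to individual networks. Every graph $\mathcal G$ with a cycle has an exponent $\beta(\mathcal G)$, given by a concave program. If $\mathcal G$ has girth at least $2r+2$, no algorithm on $\mathcal G$ has ratio below $1+\frac14\sinh^{-2}((r+1)\beta(\mathcal G))$. LWP attains the corresponding rate $e^{-2r\beta(\mathcal G)}$, up to a factor $O(r)$, uniformly over all covers of $\mathcal G$.

The main idea is to treat the strong convexity of an agent as a budget that it divides among its edges. Each share damps the errors that cross the edge, in both directions. One endpoint can therefore pay for an edge, and a hub need not pay at all.

**Related Work.** Our results draw on three lines of research.

*Online optimization with interaction costs.* The closest work is Lin et al. (2022), and (1) is the best published bound we know for their model. Bhuyan et al. (2024) study the prediction-free problem with quadratic interactions. They approach the best centralized online ratio with a number of communication rounds that grows with the degree and the network size. For one agent, Li et al. (2018) and Senapati et al. (2022) convert offline iterations into online algorithms with predictions. We use the same conversion on the space-time graph.

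*Decay of sensitivity.* Exponential decay of perturbations is studied by Rebeschini and Tatikonda (2015), Shin et al. (2021) and Lin et al. (2021). Passing from entrywise decay to global guarantees typically uses a growth condition, as in Emirov et al. (2025). Our budgets are analogous to the intrinsic metrics used for Laplacians of unbounded degree (Keller, 2014; Keller and Pogorzelski, 2021).

*Splitting methods and lower bounds.* LWP is a Peaceman–Rachford iteration (Lions and Mercier, 1979) with the anchoring of Park and Ryu (2022). Wei and Yang (2008) solve linear systems by exchanging waves along virtual transmission lines, and Boyd et al. (2024) design algorithms from circuits. Our contribution is a lifting in which the budgets determine the damping and the fixed-point residual bounds the competitive ratio. The lower bound adapts random rotations from oracle complexity (Woodworth and Srebro, 2016) and covering arguments from distributed computing (Angluin, 1980).

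**Notation.** Graphs $\mathcal G=(\mathcal V,\mathcal E)$ are finite and simple and have at least one edge. $N_v^r$ is the set of vertices within $r$ hops of $v$, and $\mathcal E(S)$ is the set of edges inside $S$. Thus $\alpha=\max_{S\ne\emptyset}|\mathcal E(S)|/|S|$. Norms are Euclidean. We write

$$\beta_T=\operatorname{arsinh}\sqrt{\frac{\mu}{2\ell_T}},\qquad \gamma(x)=\operatorname{arsinh}\sqrt{\frac{\mu}{x\ell_S}},\qquad \varepsilon(R)=\frac{4}{(e^R-1)^2},$$

and $\kappa=1+2\ell_T/\mu=\coth^2\beta_T$. Then $e^{-2\beta_T}=q(2\ell_T/\mu)$ and $e^{-2\gamma(x)}=q(x\ell_S/\mu)$.

## 2 Problem Setting

We use the model of Lin et al. (2022). At each time $t=1,\dots,H$, agent $v$ chooses $x_t^v\in\mathbb R^n$. Given $x_0$, the total cost is

$$J(x)=\sum_{t=1}^H\Big(\sum_{v\in\mathcal V}\big[f_t^v(x_t^v)+c_t^v(x_t^v,x_{t-1}^v)\big]+\sum_{e=uv\in\mathcal E}s_t^e(x_t^u,x_t^v)\Big).$$

**Assumption 2.1.** *There are constants $\mu,\ell_T,\ell_S>0$ such that:*

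- *each node cost $f_t^v:\mathbb R^n\to[0,\infty]$ is closed, proper and $\mu$-strongly convex;*
- *each temporal cost $c_t^v$ is nonnegative, convex and $\ell_T$-smooth on $\mathbb R^{2n}$;*
- *each spatial cost $s_t^e$ is nonnegative, convex and $\ell_S$-smooth on $\mathbb R^{2n}$.*

Feasible sets are encoded by the value $+\infty$. Lin et al. assume in addition that node costs are $\ell_f$-smooth, that all functions are $C^2$, and that feasible sets have nonempty interior. Our lower bounds hold under these stronger assumptions too. In the upper bounds we absorb $c_1^v(\cdot,x_0^v)$ into $f_1^v$.

**Definition 2.2.** *Let $\mathrm{OPT}=\min J$. The competitive ratio of an algorithm on $\mathcal G$ is the supremum of its cost divided by $\mathrm{OPT}$, over all $n$, $H$, $x_0$ and costs satisfying Assumption 2.1. Its infimum over algorithms is $\mathrm{CR}^*(\mathcal G,k,r)$.*

### 2.1 Information Availability Model

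Fix $k,r\ge1$. At time $t$, agent $v$ is shown the costs $f_\tau^u,c_\tau^u,s_\tau^e$ for $t\le\tau<t+k$, $u\in N_v^r$ and $e\in\mathcal E(N_v^r)$. It is also shown the actions $x_{t-1}^u$ for $u\in N_v^r$.

Agents may remember what they have seen, and they know $\mathcal G,H,\mu,\ell_T,\ell_S$ in advance. LWP uses this memory and knowledge, whereas LPC does not. Our lower bounds allow both, and they apply to all measurable algorithms, including randomized ones.

## 3 Algorithm and Main Results

Section 3.1 describes LWP. Section 3.2 bounds the loss from limited information, and Section 3.3 derives the competitive ratio. Section 3.4 shows that the decay rates are optimal. All proofs are in the appendices.

### 3.1 Localized Wave Propagation (LWP)

The core of LWP is a local method for a *static problem*

$$F(x)=\sum_v f_v(x_v)+\sum_{e=uv}s_e(x_u,x_v)$$

on an arbitrary graph. Here the $f_v$ are node costs as in Assumption 2.1, and each $s_e$ is nonnegative, convex and $\ell_e$-smooth. A *half-edge* is a pair $(e,v)$ with $v\in e$.

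**Definition 3.1.** *An allocation assigns lengths $b_{e,v}\ge0$ to the half-edges so that*

$$\mu_v:=\sum_{e\ni v}\ell_e\sinh^2 b_{e,v}\le\mu\qquad\text{for every }v.$$

*The length of $e=uv$ is $b_e=b_{e,u}+b_{e,v}$. We write $d_b$ for the shortest-path distance in the vertex–edge incidence graph with lengths $b_{e,v}$.*

Suppose all lengths are multiples of some $\delta>0$. Put $\rho=e^{-\delta}$ and $\theta_v=\arg\min f_v$, and call a half-edge *active* if its length is positive. For each active half-edge, of length $b=M\delta$, introduce a copy $y_{e,v}$ of $x_v$ and a chain of vectors $\xi_0,\dots,\xi_M$. The interior vectors of the chain are free variables, and its ends are

$$\xi_0=\sqrt{\ell_e\sinh b\cosh b}\,(x_v-\theta_v),\qquad \xi_M=\sqrt{\ell_e\tanh b}\,(y_{e,v}-\theta_v).$$

For an inactive half-edge, $y_{e,v}$ simply means $x_v$.

Let $w$ collect all the variables. Call each pair $(\xi_{j-1},\xi_j)$ a *link*. Let $z(w)$ be the list of all links, and let $P$ swap the two entries of every link. Define

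$$\phi(w)=\sum_v\Big[f_v(x_v)-\frac{\mu_v}{2}\|x_v-\theta_v\|^2\Big]+\sum_{e=uv}\tilde s_e(y_{e,u},y_{e,v}),$$

where $\tilde s_e(y)=\sup_d\{s_e(y+d)-\frac{\ell_e}{2}\|d\|^2\}$ and $d$ is supported on the active arguments. This is the standard inverse of the Moreau envelope. Finally, set

$$w(a)=\arg\min_w\Big\{\phi(w)+\tfrac12\|z(w)-a\|^2\Big\},\qquad T(a)=\rho P\big(2z(w(a))-a\big).$$

The minimization splits into independent subproblems, which we call *sites*. There is one site for each interior chain vector, and one for each class of vertices and edges at mutual distance zero.

> **Algorithm 1** (static LWP with reach $R=N\delta$, $N\ge1$)
>
> 1. Set $a_0=0$ and $\omega_i=\sum_{j=0}^i\rho^{-2j}$.
> 2. For $i=1,\dots,N-1$, set $a_i=(1-1/\omega_i)\,T(a_{i-1})$.
> 3. Output the $x$-part $\hat x$ of $w(a_{N-1})$.

For example, orient the edges so that every out-degree is at most $A$, and let $\ell_e=\ell_S$. Give each edge length $\delta=\gamma(A)$ at its tail and $0$ at its head. A site is then an agent together with its incoming edges, and an iteration sends one vector each way along each edge.

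For the online problem, define the temporal and spatial *reach* by

$$R_T=(2k-1)\beta_T,\qquad R_S=\max_b\ \min\{d_b(v,e):v\in\mathcal V,\ e\notin\mathcal E(N_v^r)\},$$

where $b$ ranges over allocations on $\mathcal G$ with $\ell_e=\ell_S$. Fix a maximizer $b$. There are two versions of the online algorithm.

- **Space-time LWP.** Regard $J$ as a static problem with vertices $(t,v)$, and let $R=(R_T^{-2}+R_S^{-2})^{-1/2}$. Give temporal half-edges length $(R/R_T)\beta_T$ and spatial half-edges length $(R/R_S)b_{e,v}$. Play the output of Algorithm 1 with reach $R$.
- **Windowed LWP.** Let $J_t$ be the sum of the terms of $J$ that involve only times in $[t-k+1,t+k-1]$. Stacking each agent's actions makes $J_t$ a static problem on $\mathcal G$. Run Algorithm 1 on it with reach $R_S$, and play the time-$t$ component.

In both versions, each agent simulates only the part of the computation on which its action depends. Incommensurable lengths are rounded down to a fine mesh, at an arbitrarily small relative loss of reach. If $R_S=\infty$, we use an arbitrarily large finite value. Neither convention affects the infimum $\mathrm{CR}^*$.

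### 3.2 Truncation Analysis

Our first bound measures the loss from ignoring distant costs. The graph enters only through the distance $d_b$.

**Theorem 3.2.** *The output $\hat x_v$ of Algorithm 1 depends only on $f_v$, on the costs of the edges $e$ with $d_b(v,e)<R$, and on the costs of their endpoints. Moreover,*

$$F(\hat x)\le(1+\varepsilon(R))\min F.$$

The proof tracks a single Euclidean norm over the whole network. It never sums entrywise bounds over a neighborhood, which is the step that produces $h(r)$ in (1). It also uses smoothness of $s_e$ only in its active arguments.

Our second bound measures the loss from cutting the horizon into windows.

**Theorem 3.3.** *Suppose that $J_t(y^{(t)})\le\min J_t+\eta_t$ for each $t$, and let $x_t=y_t^{(t)}$. Then*

$$J(x)\le\big(1+8\kappa^3e^{-2R_T}\big)\mathrm{OPT}+2\kappa\sum_t\eta_t.$$

### 3.3 From Truncation to Competitive Bounds

We can now state the main result. Part (a) comes from space-time LWP and has absolute constants. Part (b) comes from windowed LWP, with a possibly shortened window, and has the optimal exponents.

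**Theorem 3.4.** *Under Assumption 2.1, for every graph $\mathcal G$ and all $k,r\ge1$:*

*(a)* $\mathrm{CR}^*(\mathcal G,k,r)\le 1+\varepsilon\big((R_T^{-2}+R_S^{-2})^{-1/2}\big)$;

*(b)* $\mathrm{CR}^*(\mathcal G,k,r)\le 1+8\kappa^3\big[e^{-2R_T}+(1+R_S)\,\varepsilon(R_S)\big]$.

Both bounds decrease in $R_S$, so any allocation yields a guarantee. Two choices give the following.

**Corollary 3.5.** *On every graph, $R_S\ge\max\{r\gamma(\alpha),\,(2r+1)\gamma(\Delta)\}$. Hence (2) holds. It also holds with its last term replaced by $O(r\,q(\Delta\ell_S/\mu)^{2r})$, with a constant depending on $\ell_T/\mu$ and $\Delta\ell_S/\mu$. For $0<\epsilon\le1$, ratio $1+\epsilon$ is achieved with*

$$k=O\big(\sqrt{1+\ell_T/\mu}\,\log(2/\epsilon)\big),\qquad r=O\big(\sqrt{1+\alpha\ell_S/\mu}\,\log(2/\epsilon)\big),$$

*where the constants are absolute.*

Both perturbation bounds of Lin et al. have $\rho_T\ge q(2\ell_T/\mu)$ and $\rho_S\ge q(\Delta\ell_S/\mu)$. Thus, even in terms of the degree, our decay factors are at most $\rho_T^2$ and $\rho_S^2$. A degree-free bound could not have come from a sharper analysis of LPC.

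**Proposition 3.6.** *For all fixed $k,r,\mu,\ell_T,\ell_S$, the competitive ratio of LPC is unbounded over trees.*

### 3.4 Lower Bounds

We first show that neither decay factor in (2) can be improved.

**Theorem 3.7.** *The following hold already for scalar actions and quadratic costs.*

*(a) On every graph, $\mathrm{CR}^*(\mathcal G,k,r)\ge1+\frac12\sinh^{-2}R_T$.*

*(b) For every integer $A\ge1$, the supremum of $\mathrm{CR}^*(\mathcal G,k,r)$ over graphs of arboricity at most $A$ is at least $1+\sinh^{-2}(r\gamma(A))$.*

As $k\to\infty$, Theorems 3.4(a) and 3.7(b) confine the worst excess ratio at arboricity $A$ between $4/(e^R-e^{-R})^2$ and $4/(e^R-1)^2$, where $R=r\gamma(A)$. In that limit, the leading constant for large $r$ is also exact.

We next bound the ratio on a prescribed network. For edge weights $\lambda$, write $\lambda(v)=\sum_{e\ni v}\lambda_e$.

**Definition 3.8.** *Let $\mathcal G$ contain a cycle. Let $\Lambda$ be the set of probability vectors $\lambda$ on $\mathcal E$ with $2\lambda_e\le\lambda(v)$ for every half-edge $(e,v)$. The exponent of $\mathcal G$ is*

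$$\beta(\mathcal G)=\max_b\ \min_{\lambda\in\Lambda}\ \sum_e\lambda_eb_e,$$

*where $b$ ranges over allocations with $\ell_e=\ell_S$.*

The edge frequencies of a closed non-backtracking walk lie in $\Lambda$, because each passage through a vertex uses two different edges. An optimal allocation therefore gives every such walk average length at least $\beta(\mathcal G)$.

**Theorem 3.9.** *If $\mathcal G$ contains a cycle and has girth at least $2r+2$, then for every $k$,*

$$\mathrm{CR}^*(\mathcal G,k,r)\ge1+\frac{1}{4\sinh^2\big((r+1)\beta(\mathcal G)\big)}.$$

A *cover* of $\mathcal G_0$ is a graph with a homomorphism onto $\mathcal G_0$ that is bijective on the edges at each vertex. Covers are thus networks with the same local structure as $\mathcal G_0$. Combining our bounds gives the exact rates.

**Corollary 3.10.** *Consider either of the following families $\mathfrak F$:*

- *all graphs of arboricity at most $A$, with $\beta=\gamma(A)$;*
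- *all covers of a connected graph $\mathcal G_0$ that contains a cycle, with $\beta=\beta(\mathcal G_0)$.*

*There are $c,C>0$, independent of $k$ and $r$, such that*

$$c\big(e^{-4k\beta_T}+e^{-2r\beta}\big)\le\sup_{\mathcal G\in\mathfrak F}\mathrm{CR}^*(\mathcal G,k,r)-1\le C\big(e^{-4k\beta_T}+re^{-2r\beta}\big).$$

*Moreover, every graph with a cycle satisfies $\gamma(\alpha)\le\beta(\mathcal G)\le2\gamma(2\alpha)$. The exponent is $2\gamma(d)$ for $d$-regular graphs and $\gamma(d_1)+\gamma(d_2)$ for $(d_1,d_2)$-biregular bipartite graphs, when all degrees are at least 2.*

Density thus determines the exponent of every such graph within a factor of two. On each family, LWP matches the best algorithm with resources $(k^*,r^*)$ by using $k=k^*+O(1)$ and $r=r^*+O(\log(1+r^*))$. The corresponding statement for LPC multiplies the resources by $4+o(1)$ and $32+o(1)$ and needs a growth condition.

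We do not use the lower bound of Lin et al. (their Theorem 3.6), whose rates, read literally, can exceed our upper bound. Their temporal instance $\frac{\ell_T}{2}(x_t-x_{t-1})^2$ is $2\ell_T$-smooth. For small $\Delta\ell_S/\mu$, their spatial argument applies a lower bound on matrix entries to the squares of those entries.

## 4 Concluding Remarks

The communication radius needed for near-optimal online decisions is controlled by the density of the network. Hubs and rapidly growing neighborhoods are harmless once agents divide their strong convexity suitably among their edges.

Several limitations remain. A factor $r$ separates the bounds in Corollary 3.10. The best allocation is computed offline from the whole graph, and predictions are assumed exact. Theorem 3.9 uses actions of dimension $6r+9$ and says nothing about graphs with short cycles, which can be easier than their covers.

## A Truncation Bounds

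### A.1 Preliminaries

For $b>0$, let

$$Q_b(\xi,\xi')=\frac{\cosh b\,(\|\xi\|^2+\|\xi'\|^2)-2\langle\xi,\xi'\rangle}{2\sinh b}.$$

This is the minimum of $\frac12\int_0^b(\|\chi\|^2+\|\chi'\|^2)$ over curves $\chi$ from $\xi$ to $\xi'$, attained when $\chi''=\chi$. Consequently,

$$\min_\zeta\ \big[Q_b(\xi,\zeta)+Q_{b'}(\zeta,\xi')\big]=Q_{b+b'}(\xi,\xi').\tag{3}$$

Direct expansion gives

$$Q_b\big(\sqrt{\ell\sinh b\cosh b}\;x,\ \sqrt{\ell\tanh b}\;y\big)=\tfrac\ell2\sinh^2b\,\|x\|^2+\tfrac\ell2\|x-y\|^2.\tag{4}$$

The next lemma is due to Park and Ryu (2022). We include a proof for completeness.

**Lemma A.1.** *Let $T$ be $\rho$-Lipschitz, with $0<\rho<1$ and fixed point $a^*$. The iterates of Algorithm 1 satisfy*

$$(\rho^{-i}-\rho)\,\|a_i-T(a_i)\|\le(1-\rho^2)\|a^*\|.$$

*Proof.* We use the identity

$$\|\vartheta x-y\|^2=\vartheta\|x-y\|^2+(1-\vartheta)\big(\|y\|^2-\vartheta\|x\|^2\big).\tag{5}$$

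Put $t_i=T(a_i)$ and $V_i=\omega_i\|a_i-t_i\|^2+\rho^2\|a_i\|^2-\|t_i\|^2$, so that $V_0=0$. For $i\ge1$, let $\vartheta=1-1/\omega_i$. Then $a_i=\vartheta t_{i-1}$ and $\rho^2\vartheta\omega_i=\omega_{i-1}$. Apply (5) to $\vartheta t_i-a_i=\vartheta(t_i-t_{i-1})$ and to $\vartheta t_{i-1}-a_{i-1}=a_i-a_{i-1}$. This gives

$$V_i/\vartheta-V_{i-1}=\omega_i\big(\|t_i-t_{i-1}\|^2-\rho^2\|a_i-a_{i-1}\|^2\big)\le0.$$

Hence $V_i\le0$ for all $i$. Now (5) with $\vartheta=\rho^2$ yields

$$\|t_i-\rho^2a_i\|^2\ge\big(\rho^2+(1-\rho^2)\omega_i\big)\|a_i-t_i\|^2=\rho^{-2i}\|a_i-t_i\|^2.$$

Apply the same identity to $a_i-a^*$ and $t_i-a^*$. Since $\|t_i-a^*\|\le\rho\|a_i-a^*\|$, it yields

$$\|t_i-\rho^2a_i-(1-\rho^2)a^*\|\le\rho\|a_i-t_i\|.$$

The triangle inequality completes the proof. ∎

### A.2 Proof of Theorem 3.2

**Step 1. Establish locality.** We have $a_0=0$, and each application of $T$ moves information across one link. So $\hat x_v$ depends only on sites within $N-1$ links of the site of $v$. The vertices and edges in these sites are at distance at most $R-\delta$ from $v$. A site uses only its own costs and the minimizers $\theta_u$ at the endpoints of its edges. Any vertex $u\ne v$ within distance $R-\delta$ is an endpoint of an edge within that distance. This proves the first claim.

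**Step 2. Show that the lifting is exact.** The function $\tilde s_e$ is a supremum of continuous convex functions, and $\tilde s_e\ge s_e\ge0$. Also $\mu_v\le\mu$ and $f_v(x)\ge\frac\mu2\|x-\theta_v\|^2$. Hence $\phi$ is closed, convex and nonnegative.

With the inactive arguments held fixed,

$$s_e(x)=\min_y\Big\{\tilde s_e(y)+\tfrac{\ell_e}{2}\|x-y\|^2\Big\}.\tag{6}$$

Indeed, taking $d=x-y$ in the definition of $\tilde s_e$ gives "$\le$". For the converse, let $p$ be the gradient of $s_e$ at $x$ in the active arguments, and take $y=x-p/\ell_e$. Smoothness gives $s_e(y+d)\le s_e(x)-\|p\|^2/(2\ell_e)+\frac{\ell_e}{2}\|d\|^2$ for all $d$, so this $y$ attains equality.

Let $K=(\cosh\delta\,I-P)/\sinh\delta$, and define

$$\Phi(w)=\phi(w)+\tfrac12\langle z(w),Kz(w)\rangle.$$

The second term is the sum of $Q_\delta$ over all links. Minimize over the interior chain vectors using (3) and (4), and then over the copies using (6). The result is $F(x)$. Thus $F(x)\le\Phi(w)$ for all $w$, and $\Phi$ has a minimizer $w^*$ with $\Phi(w^*)=\min F$.

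**Step 3. Identify the fixed point.** Every variable either appears in $z(w)$ or has a $\mu$-strongly convex term in $\phi$. So $w(a)$ exists and is unique. With $z=z(w(a))$, it is characterized by

$$\phi(w')\ge\phi(w(a))+\langle a-z,\ z(w')-z\rangle\qquad\text{for all }w'.\tag{7}$$

Adding (7) for two inputs $a,a'$ gives $\langle a-a',z-z'\rangle\ge\|z-z'\|^2$. Hence $a\mapsto2z-a$ is nonexpansive, and $T$ is $\rho$-Lipschitz.

Since $P^2=I$,

$$K=(I-\rho P)(I+\rho P)^{-1}=(1-\rho^2)(I+\rho P)^{-2},$$

$$I-K=\rho P(I+K)=2\rho P(I+\rho P)^{-1}.$$

Let $z^*=z(w^*)$ and $a^*=(I-K)z^*$. The optimality condition for $w^*$ is (7) with $a=a^*$. So $w(a^*)=w^*$ and $T(a^*)=\rho P(I+K)z^*=a^*$. Since $\phi\ge0$,

$$\|a^*\|^2=\frac{4\rho^2}{1-\rho^2}\langle z^*,Kz^*\rangle\le\frac{8\rho^2}{1-\rho^2}\min F.\tag{8}$$

**Step 4. Convert the residual into cost.** For any $a$, put $g=a-z+Kz$. By (7),

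$$\Phi(w^*)-\Phi(w(a))\ge\langle g,z^*-z\rangle+\tfrac12\langle z^*-z,K(z^*-z)\rangle\ge-\tfrac12\langle g,K^{-1}g\rangle.$$

Moreover $(I+\rho P)g=a-T(a)$. Therefore

$$\Phi(w(a))-\min F\le\frac{\|a-T(a)\|^2}{2(1-\rho^2)}.$$

For $a=a_{N-1}$, Lemma A.1 gives $\|a-T(a)\|\le\frac{1-\rho^2}{\rho(e^R-1)}\|a^*\|$. Together with (8), this yields $F(\hat x)-\min F\le\varepsilon(R)\min F$. ∎

### A.3 Proof of Theorem 3.3

Let $F_t$ be the sum of the node and spatial costs at time $t$, and let $c_t=\sum_vc_t^v$ for $2\le t\le H$. Then $F_t$ is $\mu$-strongly convex and $c_t$ is $\ell_T$-smooth. Let $x^*$ minimize $J$, and put $g_t^*=-\nabla_{x_t}\sum_\tau c_\tau(x^*)\in\partial F_t(x_t^*)$. Define

$$D_t(y)=F_t(y)-F_t(x_t^*)-\langle g_t^*,y-x_t^*\rangle\ge\tfrac\mu2\|y-x_t^*\|^2.$$

Smoothness of the $c_t$ gives

$$J(x)-\mathrm{OPT}\le\sum_t\big(D_t(x_t)+\ell_T\|x_t-x_t^*\|^2\big)\le\kappa\sum_tD_t(x_t).\tag{9}$$

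**Step 1. Prove decay inside one window.** Fix $t$, let $\bar x$ minimize $J_t$, and put $u_\tau=\bar x_\tau-x_\tau^*$. Let $p_\tau^-$ and $p_\tau^+$ be the changes, from $x^*$ to $\bar x$, in $\nabla_{x_\tau}c_\tau$ and $\nabla_{x_\tau}c_{\tau+1}$. A cost omitted from $J_t$ counts as having zero gradient at $\bar x$. Quantities that refer to nonexistent times or costs are zero.

Within the window, strong convexity of $F_\tau$ and cocoercivity of $\nabla c_{\tau+1}$ give

$$-\langle u_\tau,p_\tau^-+p_\tau^+\rangle\ge\mu\|u_\tau\|^2,$$

$$\langle u_\tau,p_\tau^+\rangle+\langle u_{\tau+1},p_{\tau+1}^-\rangle\ge\big(\|p_\tau^+\|^2+\|p_{\tau+1}^-\|^2\big)/\ell_T.$$

For $0\le j<k$, put $U_j=(u_{t-j},u_{t+j})$, $G_j=(p_{t-j}^-,p_{t+j}^+)$ and $G_j'=(p_{t-j}^+,p_{t+j}^-)$. Define

$$A_j=-\langle U_j,G_j\rangle-\tfrac\mu2\|U_j\|^2,\qquad B_j=-\langle U_j,G_j\rangle+\|G_j\|^2/\ell_T,$$

$$A_j'=\langle U_j,G_j'\rangle+\tfrac\mu2\|U_j\|^2,\qquad B_j'=\langle U_j,G_j'\rangle-\|G_j'\|^2/\ell_T.$$

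The two inequalities above give $A_j'\le A_j$, and $B_j\le B_{j+1}'$ for $j\le k-2$. By the AM–GM inequality, all vectors $U,G$ satisfy

$$e^{\pm\beta_T}\tfrac\mu2\|U\|^2+e^{\mp\beta_T}\|G\|^2/\ell_T\ge2\sinh\beta_T\,|\langle U,G\rangle|.$$

Hence $A_j\le e^{-2\beta_T}B_j$ and $B_j'\le e^{-2\beta_T}A_j'$.

At the center of the window, $A_0'=-A_0$. So $A_0\ge0$, and therefore $B_0\ge\|G_0\|^2/\ell_T$. For $k\ge2$, chaining these inequalities gives

$$\|G_0\|^2/\ell_T\le e^{-(4k-6)\beta_T}A_{k-1}\le e^{-(4k-6)\beta_T}\|G_{k-1}\|^2/(2\mu).$$

Since $\frac{\ell_T}{2\mu}e^{2\beta_T}=\frac{e^{2\beta_T}}{4\sinh^2\beta_T}\le\kappa$, we obtain

$$\|G_0\|^2\le\kappa e^{-4(k-1)\beta_T}\|G_{k-1}\|^2.\tag{10}$$

This is trivially true for $k=1$ as well.

**Step 2. Account for the inexact solution.** The optimality condition for $\bar x$ supplies $\bar g=g_t^*-p_t^--p_t^+\in\partial F_t(\bar x_t)$. The gap $J_t(y^{(t)})-J_t(\bar x)$ is a sum of nonnegative Bregman divergences, one for each cost. Therefore

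$$\tfrac\mu2\|x_t-\bar x_t\|^2\le F_t(x_t)-F_t(\bar x_t)-\langle\bar g,x_t-\bar x_t\rangle\le\eta_t.$$

Strong convexity also gives $D_t(\bar x_t)\le\|\bar g-g_t^*\|^2/(2\mu)$. By Young's inequality,

$$D_t(x_t)\le\eta_t+D_t(\bar x_t)+\langle\bar g-g_t^*,x_t-\bar x_t\rangle\le2\eta_t+\tfrac2\mu\|G_0\|^2.\tag{11}$$

**Step 3. Sum over the windows.** Up to sign, $G_{k-1}$ consists of partial gradients at $x^*$ of the temporal costs cut by the window. Each such partial gradient occurs for at most one $t$. A nonnegative $\ell_T$-smooth function satisfies $\|\nabla c\|^2\le2\ell_Tc$. So the sum of $\|G_{k-1}\|^2$ over all windows is at most $2\ell_T\mathrm{OPT}$. By (10) and (11),

$$\sum_tD_t(x_t)\le2\sum_t\eta_t+\frac{4\kappa\ell_T}{\mu}e^{2\beta_T}e^{-2R_T}\mathrm{OPT}\le2\sum_t\eta_t+8\kappa^2e^{-2R_T}\mathrm{OPT}.$$

Substituting into (9) proves the theorem. ∎

## B Competitive Bounds

### B.1 Proof of Theorem 3.4

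(a) We have $\sinh(px)\le p\sinh x$ for $p\in[0,1]$ and $x\ge0$. Each space-time vertex therefore spends at most $(R/R_T)^2\mu+(R/R_S)^2\mu=\mu$, so the lengths form an allocation.

Consider a route of length less than $R$ from $(t,v)$ in the incidence graph. Its projection to $\mathcal G$ has $b$-length less than $R_S$. It thus meets only edges of $\mathcal E(N_v^r)$ and agents of $N_v^r$. The route also uses fewer than $2k-1$ temporal half-edges, so it cannot reach any $c_{t+k}^u$. Hence agent $v$ has seen, by time $t$, every cost required in Theorem 3.2. That theorem gives the bound.

(b) Let $k'$ be the smaller of $k$ and the least positive integer $j$ with $(2j-1)\beta_T\ge R_S$. Run windowed LWP with $k'$. After stacking, the node costs of $J_t$ are $\mu$-strongly convex and its edge costs are $\ell_S$-smooth. By Theorem 3.2, the algorithm respects the information model and has $\eta_t\le\varepsilon(R_S)J_t(x^*)$.

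Each cost belongs to at most $2k'-1$ windows. Theorem 3.3 therefore bounds the ratio by

$$1+8\kappa^3e^{-2(2k'-1)\beta_T}+2\kappa(2k'-1)\,\varepsilon(R_S).$$

By the choice of $k'$, we have $e^{-2(2k'-1)\beta_T}\le e^{-2R_T}+\varepsilon(R_S)/4$. Also $2k'-1\le2+R_S/\beta_T\le2+\sqrt\kappa\,R_S$. Since $\kappa\ge1$, the claim follows. ∎

### B.2 Proof of Corollary 3.5

Both endpoints of an edge $e\notin\mathcal E(N_v^r)$ are at least $r$ hops from $v$. A shortest route from $v$ to $e$ therefore contains a path of $r$ full edges and at least one further half-edge. The constant allocation $b_{e,v}=\gamma(\Delta)$ gives $R_S\ge(2r+1)\gamma(\Delta)$.

By the max-flow min-cut theorem, there are numbers $o_{e,v}\ge0$ with $o_{e,u}+o_{e,v}=1$ for every $e=uv$ and $\sum_{e\ni v}o_{e,v}\le\alpha$ for every $v$. The cut condition is exactly $|\mathcal E(S)|\le\alpha|S|$; see also Charikar (2000). Put $b_{e,v}=o_{e,v}\gamma(\alpha)$. Then $\ell_S\sinh^2b_{e,v}\le o_{e,v}\mu/\alpha$, so $b$ is an allocation. Every edge has length $\gamma(\alpha)$, so $R_S\ge r\gamma(\alpha)$.

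The two ratio bounds now follow from Theorem 3.4(b). The last claim follows from Theorem 3.4(a) and the inequality $1/\operatorname{arsinh}(x^{-1/2})\le\sqrt{1+x}$. ∎

### B.3 Proof of Proposition 3.6

Take $H=1$, zero temporal costs, and a hub $o$ with $D$ attached paths of $r$ edges each. All node costs are $\frac\mu2x^2$. An edge $uo$ costs $\frac{\ell_S}{4}(x_u-x_o+1)^2$, and any other edge $uu'$ costs $\frac{\ell_S}{4}(x_u-x_{u'})^2$. Setting $x_o=1$ and all other actions to zero shows that $\mathrm{OPT}\le\mu/2$.

For $k\ge2$, a leaf running LPC fixes the hub at its node minimizer $0$ and optimizes its own path. Its action does not depend on $D$. This action is nonzero: otherwise the first-order conditions would force the whole path to vanish, which violates the condition at the neighbor of the hub. So LPC pays $\Omega(D)$. For $k=1$, LPC plays the node minimizers and pays $D\ell_S/4$. ∎

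## C Proof of Theorem 3.7

For $b,b'>0$, define the convex $\ell$-smooth cost

$$S^\ell_{b,b'}(x,x')=\frac\ell2\cdot\frac{\|\sqrt{\tanh b}\;x-\sqrt{\tanh b'}\;x'\|^2}{\tanh b+\tanh b'}.$$

It is the minimum of $\frac\ell2(\|x-y\|^2+\|x'-y'\|^2)$ subject to $\sqrt{\tanh b}\,y=\sqrt{\tanh b'}\,y'$. By (3) and (4),

$$\tfrac\ell2\sinh^2b\,\|x\|^2+\tfrac\ell2\sinh^2b'\,\|x'\|^2+S^\ell_{b,b'}(x,x')=Q_{b+b'}(\xi,\xi'),\tag{12}$$

where $\xi=\sqrt{\ell\sinh b\cosh b}\,x$ and $\xi'=\sqrt{\ell\sinh b'\cosh b'}\,x'$. We also use, for scalar $\zeta$,

$$\min_\xi Q_L(\xi,\zeta)=\tfrac12\zeta^2\tanh L,\qquad Q_L(0,\zeta)=\tfrac12\zeta^2\coth L.\tag{13}$$

In both constructions all node costs are $\frac\mu2x^2$, and unspecified interaction costs are zero.

**Step 1. Temporal lower bound.** Let $H=k+1$, $b_1=\operatorname{arsinh}\sqrt{\mu/\ell_T}$ and $b_2=\dots=b_k=\beta_T$. For one agent, put

$$c_{t+1}=S^{\ell_T}_{b_t,b_{t+1}}(x_t,x_{t+1})\quad(1\le t<k),\qquad c_{k+1}=\tfrac{\ell_T}{2}(x_k\mp1)^2.$$

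By (3), (4) and (12), the least total cost given $x_1$ is $Q_L(\xi,\pm\zeta)$. Here $L=b_1+2(k-1)\beta_T$, $\zeta\ne0$, and $\xi$ is a fixed positive multiple of $x_1$.

The sign is invisible at time 1. Averaged over the two signs, the algorithm therefore pays at least $Q_L(0,\zeta)$. By (13), its ratio is at least $\coth^2L=1+\sinh^{-2}L$. Finally, $\sinh b_1=\sqrt2\sinh\beta_T$ and $\cosh b_1\le\sqrt2\cosh\beta_T$. The addition formula gives $\sinh L\le\sqrt2\sinh R_T$, which proves (a).

**Step 2. Spatial lower bound.** Let $H=1$ and $\beta=\gamma(A)$. Take a complete $D$-ary tree of depth $r+1$. Replace each vertex by $A$ vertices and each edge by a complete bipartite graph, as Lin et al. do with a ring. Level $L_j$ then has $AD^j$ vertices. For each $i\le A$, the edges joining vertices to their $i$-th parents form a forest. So the arboricity is at most $A$.

For $j<r$, an edge from a parent $u\in L_j$ to a child $u'$ costs

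$$\frac{\ell_S\,(x_{u'}-\epsilon_jx_u)^2}{2(1+\epsilon_j^2)},\qquad \epsilon_0=D^{-1/4}\cosh\beta,\quad \epsilon_j=D^{-1/2}\cosh\beta\ \ (j\ge1).$$

An edge from $u\in L_r$ to a child costs $\frac{\ell_S}{2}(x_u\mp|L_r|^{-1/2})^2$, with one sign common to all these edges.

Let $X_j$ be $|L_j|^{1/2}$ times the mean action on $L_j$, with an extra factor $D^{1/4}$ when $j=0$. By Jensen's inequality, the total cost is at least

$$\Gamma_D^\pm(X)=\frac{\mu X_0^2}{2\sqrt D}+\sum_{j=0}^{r-1}\Big[\frac\mu2X_{j+1}^2+\frac{A\ell_S(X_{j+1}-X_j\cosh\beta)^2}{2(1+\epsilon_j^2)}\Big]+\frac{AD\ell_S}{2}(X_r\mp1)^2.$$

Equality holds for actions that are constant on levels and zero on $L_{r+1}$. Thus $\mathrm{OPT}=\min\Gamma_D^+$ for either sign.

Agents in $L_0$ cannot see the sign. Since $\Gamma_D^+$ is convex and $\Gamma_D^-(X)=\Gamma_D^+(-X)$, the algorithm pays on average at least $\min\{\Gamma_D^+(X):X_0=0\}$.

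As $D\to\infty$, the last term enforces $X_r=1$. The remaining terms converge to the positive definite form

$$A\ell_S\sinh\beta\cosh\beta\,\sum_{j<r}Q_\beta(X_j,X_{j+1}).$$

By (3) and (13), the ratio of the two minima tends to $\coth^2(r\beta)$. This proves (b). ∎

## D Proof of Theorem 3.9

We use the optimality conditions for $\beta=\beta(\mathcal G)$ to build an instance whose solution decays by $e^{-\beta}$ per hop. We then hide one component of that solution from all agents.

**Step 1. Extract the optimality conditions.** The objective in Definition 3.8 is bilinear on nonempty compact convex sets, so it has a saddle point $(b,\lambda)$. Let $\mathcal E'$ be the support of $\lambda$, and let $\mathcal V'=\{v:\lambda(v)>0\}$.

The maximization over $b$ separates over the vertices. Its sign constraints are redundant, since $\sinh^2$ is even. For each $v\in\mathcal V'$, the KKT conditions give $\pi_v>0$ with

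$$\lambda_e=\pi_v\ell_S\sinh b_{e,v}\cosh b_{e,v}\quad(e\ni v),\qquad \sum_{e\in\mathcal E',\,e\ni v}\ell_S\sinh^2b_{e,v}=\mu.\tag{14}$$

In the minimization over $\lambda$, let $\nu_{e,v}\ge0$ be the multiplier of $2\lambda_e\le\lambda(v)$. Put $\sigma_{e,v}=\sum_{e'\ni v}\nu_{e',v}-2\nu_{e,v}$. Complementary slackness and stationarity give

$$\sum_{e\ni v}\lambda_e\sigma_{e,v}=0,\qquad b_e=\beta+\sigma_{e,u}+\sigma_{e,v}\quad(e=uv\in\mathcal E').\tag{15}$$

From now on, sums run over $\mathcal E'$ and $\mathcal V'$.

At each $v\in\mathcal V'$, the numbers $|\sigma_{e,v}|$ have a common value $\bar\sigma_v$. To see this, note that $\nu_{e,v}>0$ forces $\lambda_e=\lambda(v)/2$. If at most one multiplier at $v$ is positive, the claim is immediate. If two are positive, their edges are the only edges of $\mathcal E'$ at $v$, and the two values of $\sigma$ are opposite.

Choose unit vectors $\mathbf n_{e,v}\in\mathbb R^2$ with

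$$\sum_{e\ni v}\lambda_e\mathbf n_{e,v}=0.\tag{16}$$

If $\bar\sigma_v>0$, take $\mathbf n_{e,v}=(\sigma_{e,v}/\bar\sigma_v,0)$. Otherwise use the side directions of a closed planar polygon with side lengths $\lambda_e$. Such a polygon, possibly degenerate, exists because $2\lambda_e\le\lambda(v)$.

**Step 2. Construct the instance.** Let $H=1$, with $x_0=0$ and zero temporal costs. Edges outside $\mathcal E'$ have zero cost. Vertices outside $\mathcal V'$ have cost $\frac\mu2\|x\|^2$ and can be ignored.

Put $m=r+1$. An action $x_v$ consists of *layers* $x_v(j)\in\mathbb R^3$ for $-m\le j\le m$. We call the layers $j=\pm m$ *outer*. For $e\ni v$, let $x_{e,v}^\pm(j)$ and $x_{e,v}^0(j)$ be the coordinates of $x_v(j)$ in the orthonormal basis $(1,\pm\mathbf n_{e,v})/\sqrt2$, $(0,\mathbf n_{e,v}^\perp)$.

For $e=uv$, pair the coordinates of $u$ with those of $v$ as follows, reading $m+1$ as $-m$:

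$$\big(x_{e,u}^-(j),\,x_{e,v}^+(j+1)\big),\qquad \big(x_{e,v}^-(j),\,x_{e,u}^+(j+1)\big),\qquad \big(x_{e,u}^0(j),\,x_{e,v}^0(j)\big).$$

This pairing defines an orthogonal map $U_{uv}=U_{vu}^{-1}$ from the action space of $v$ to that of $u$.

Start from the node costs $\frac\mu2\|x_v\|^2$ and the edge costs $S^{\ell_S}_{b_{e,u},b_{e,v}}(x_u,U_{uv}x_v)$. Call a coordinate of $x_v$ *rescaled* when it is divided by $\sqrt{\pi_v}$. By (12) and (14), the total cost is the sum of $\lambda_eQ_{b_e}$ over all pairs of rescaled coordinates.

Define

$$x_v^*(j)=\sqrt{2\pi_v}\,\big(\cosh(j\beta)\cosh\bar\sigma_v,\ \sinh(j\beta)\sinh\bar\sigma_v,\ 0\big).$$

Its rescaled $\pm$ coordinates are $\cosh(j\beta\pm\sigma_{e,v})$, and its $0$ coordinates vanish.

We obtain the instance $F$ by two changes. First, constrain the outer layers of each $x_v$ to equal those of $x_v^*$. Second, note that each local cost is a sum of squares of linear forms. Shift the forms that involve only outer layers so that they vanish at $x^*$.

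On the feasible set, $F$ then equals $\mathcal B$ minus a nonnegative constant. Here $\mathcal B$ is the sum of $\lambda_eQ_{b_e}$ over the pairs that do not lie entirely in outer layers.

**Step 3. Bound the cost of missing layer 0.** We claim that $x^*$ minimizes $F$, and that every feasible $x$ with $x_v(0)=0$ for all $v\in\mathcal V'$ satisfies

$$F(x)-F(x^*)\ge\frac{F(x^*)}{4\sinh^2(m\beta)}.\tag{17}$$

For either ordering of $e=uv$ and for $-m\le j<m$, call the pair $(x_{e,u}^-(j),x_{e,v}^+(j+1))$ a *strand*. Identify it with the interval $[j\beta-\sigma_{e,u},\,(j+1)\beta+\sigma_{e,v}]$, which has length $b_e$ by (15).

A joint action determines on each strand the solution of $\chi''=\chi$ whose end values are the rescaled coordinates. For $x^*$, this solution is $\cosh$. Let

$$\langle\chi,\zeta\rangle_+=\sum_{\text{strands with }j\ge0}\lambda_e\int(\chi\zeta+\chi'\zeta'),$$

and define $\langle\cdot,\cdot\rangle_-$ in the same way over $j<0$. Then $\mathcal B$ equals $\frac12\langle\chi,\chi\rangle_++\frac12\langle\chi,\chi\rangle_-$ plus a nonnegative quadratic form in the $0$ coordinates.

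Let $\zeta$ be a function on $\mathbb R$ with $\zeta''=\zeta$. Each integral then equals the boundary term $[\chi\zeta']$. At vertex $v$ and layer $j$, the end values of $\chi$ have the form $\chi_0\pm\langle\mathbf n_{e,v},\chi_1\rangle$, where $\chi_0$ and $\chi_1$ do not depend on $e$. The strands that end or start there contribute

$$\sum_{e\ni v}\lambda_e\Big[(\chi_0+\langle\mathbf n_{e,v},\chi_1\rangle)\,\zeta'(j\beta+\sigma_{e,v})-(\chi_0-\langle\mathbf n_{e,v},\chi_1\rangle)\,\zeta'(j\beta-\sigma_{e,v})\Big]$$

$$=2\sum_{e\ni v}\lambda_e\Big[\chi_0\,\zeta(j\beta)\sinh\sigma_{e,v}+\langle\mathbf n_{e,v},\chi_1\rangle\,\zeta'(j\beta)\cosh\bar\sigma_v\Big]=0.\tag{18}$$

The last equality uses (15), (16) and $|\sigma_{e,v}|=\bar\sigma_v$.

Now let $\chi$ correspond to $x-x^*$ for a feasible $x$. Its end values vanish on the outer layers, so (18) gives $\langle\chi,\cosh\rangle_++\langle\chi,\cosh\rangle_-=0$. Hence

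$$F(x)-F(x^*)\ge\tfrac12\langle\chi,\chi\rangle_++\tfrac12\langle\chi,\chi\rangle_-.\tag{19}$$

In particular, $x^*$ is optimal.

Put $\zeta_\pm(h)=\sinh(m\beta\mp h)$. For every $h$, we have $\sum_{e\ni v}\lambda_e\sinh(h\pm2\sigma_{e,v})=\lambda(v)\sinh h\cosh2\bar\sigma_v$. The boundary terms therefore telescope, giving

$$\langle\cosh,\cosh\rangle_\pm=\langle\zeta_\pm,\zeta_\pm\rangle_\pm=E,\qquad E:=\sinh(m\beta)\cosh(m\beta)\sum_v\lambda(v)\cosh2\bar\sigma_v.$$

Thus $0<F(x^*)\le\mathcal B(x^*)=E$.

Suppose layer 0 of $x$ vanishes. The end values of $\chi$ at that layer are then $-\cosh\bar\sigma_v$. By (18), only layer 0 contributes to $\langle\chi,\zeta_\pm\rangle_\pm$, and

$$|\langle\chi,\zeta_\pm\rangle_\pm|=\sum_v\sum_{e\ni v}\lambda_e\cosh\bar\sigma_v\cosh(m\beta+\sigma_{e,v})=\cosh(m\beta)\sum_v\lambda(v)\cosh^2\bar\sigma_v.$$

Since $\cosh^2\bar\sigma_v\ge\frac12\cosh2\bar\sigma_v$, this is at least $E/(2\sinh(m\beta))$. Cauchy–Schwarz gives $\langle\chi,\chi\rangle_\pm\ge E/(4\sinh^2(m\beta))$. Together with (19), this proves (17).

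**Step 4. Hide layer 0.** Draw independent Haar-distributed orthogonal matrices $O_v$, and present the instance $x\mapsto F((O_v^\top x_v)_v)$. Its optimal value is always $F(x^*)$. Let $X_v$ be the algorithm's action, and put $\bar x_v=\mathbb E[O_v^\top X_v]$. We may assume that the expected cost is finite. Then $\bar x$ exists and is feasible, and by Jensen's inequality the expected cost is at least $F(\bar x)$.

Fix $v\in\mathcal V'$. By the girth assumption, $N_v^r$ induces a tree. Suppose the tree path from $v$ to $u$ lies in $\mathcal E'$. In that case, let $W_u$ be the image of layer 0 of $v$ under the maps $U$ along the path. For all other vertices $u$, let $W_u=\{0\}$. Let $\Sigma_u$ be the orthogonal reflection that negates $W_u$.

Each edge changes the layer index by at most one, and the path has at most $r<m$ edges. So $\Sigma_u$ fixes the outer layers pointwise. Also, $\Sigma_uU_{uu'}=U_{uu'}\Sigma_{u'}$ on every tree edge in $\mathcal E'$. The shifts and constraints of Step 2 involve only outer layers. Hence every cost and constraint visible to $v$ is invariant under $(x_u)\mapsto(\Sigma_ux_u)$.

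Replacing each $O_u$ by $O_u\Sigma_u$ thus preserves both the view of $v$ and the joint distribution of the matrices. It follows that $\bar x_v=\Sigma_v\bar x_v$, that is, $\bar x_v(0)=0$. This holds for all $v\in\mathcal V'$, so (17) proves the theorem.

Finally, to obtain feasible sets with nonempty interior, allow the outer layers of $x_v$ to lie within squared distance $\epsilon$ of those of $x_v^*$. Step 4 is unchanged, and the optimum cannot increase. By coercivity, the least cost with layer 0 equal to zero converges to its previous value as $\epsilon\to0$. ∎

## E Proof of Corollary 3.10

For bounded arboricity we have $\alpha\le A$. The claim follows from Corollary 3.5 and Theorem 3.7.

**Upper bound for covers.** Lift an optimal allocation from $\mathcal G_0=(\mathcal V_0,\mathcal E_0)$ to a cover. A path of $r$ edges projects to a non-backtracking walk in $\mathcal G_0$. Whenever a directed edge repeats in this walk, delete the segment from its first occurrence up to, but excluding, its second.

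The deleted segment is a closed non-backtracking walk, so its average length is at least $\beta$. The remaining walk is still non-backtracking. At most $2|\mathcal E_0|$ edges survive this process, so $R_S\ge(r-2|\mathcal E_0|)\beta$. Theorem 3.4(b) gives the upper bound; for $r\le2|\mathcal E_0|$ we use $R_S\ge\gamma(\Delta)$ instead.

**Lower bound for covers.** Lift the saddle-point vector $\lambda$ of $\mathcal G_0$ to a cover $\mathcal G$, and divide it by the number of sheets. The result lies in the set $\Lambda$ of $\mathcal G$. The maximum of $\sum_e\lambda_eb_e$ over allocations separates over the vertices, so it is unchanged by lifting. Hence $\beta(\mathcal G)\le\beta(\mathcal G_0)$.

Every finite connected graph with a cycle has finite covers of arbitrarily large girth. This is a standard consequence of the residual finiteness of free groups. Apply Theorems 3.9 and 3.7(a) to such a cover.

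**Values of the exponent.** The second allocation of Appendix B.2 gives $\beta(\mathcal G)\ge\gamma(\alpha)$. For the upper bound, let $S$ be an inclusion-minimal densest set. Since $\alpha\ge1$, it induces a subgraph of minimum degree at least 2. So the uniform distribution on $\mathcal E(S)$ lies in $\Lambda$.

Over the $2\alpha|S|$ half-edges of this subgraph, the mean of $\ell_S\sinh^2b_{e,v}$ is at most $\mu/(2\alpha)$. By convexity of $\sinh^2$, the mean of $b_{e,v}$ is at most $\gamma(2\alpha)$. Thus $\beta(\mathcal G)\le2\gamma(2\alpha)$.

For a $d$-regular graph, $2\alpha=d$. For a biregular graph, the same averaging on each side gives $\beta(\mathcal G)\le\gamma(d_1)+\gamma(d_2)$. In both cases, the allocation $b_{e,v}=\gamma(\deg v)$ attains the bound. ∎
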